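# STEADY STATES OF GAS NETWORKS WITH MIXING: UNIQUENESS THRESHOLD AND COMPLEXITY ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonlinear system for steady flow in a network of horizontal pipes with quadratic friction, when gas is supplied at different temperatures, mixes perfectly at the nodes, and exchanges no heat with the pipes. The same system describes isothermal blending of ideal gases. Let $n$ be the number of nodes with unknown pressure and $\tau$ the ratio of the largest to the smallest supply temperature. Without pressure bounds, a steady state always exists. If $n(\tau-1)<1/2$, its flows and pressures are unique, and the flows of a nested iteration converge linearly at a rate depending only on $n(\tau-1)$. The order of this threshold is sharp: for $1<\tau\le2$, uniqueness can fail with $n\le1000/(\tau-1)$. An approximate steady state can be computed in polynomial time if $n(\tau-1)\le1/4$. Under any fixed bound $\tau\le\bar\tau$ with $\bar\tau>1$, this task is PPAD-complete, even for a constant tolerance depending on $\bar\tau$, and deciding whether a steady state with nonnegative squared pressures exists is NP-hard. The hard networks contain no valves or compressors.

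**Keywords:** constrained nonlinear systems; gas networks; hydrogen blending; convergence theory; complexity analysis

## 1. Introduction.

This paper concerns the complexity of the constrained nonlinear system

$$F(x)=0,\qquad x\in\Omega, \tag{1.1}$$

where $x$ collects the flows, squared pressures and temperatures of a gas network, $F$ expresses the physical laws, and $\Omega$ is a box.

Marini, Morini and Porcelli [12] proposed Quasi-Newton methods for systems of the form (1.1) and applied them to urban gas networks. They bound the number of iterations until either the residual or the steplength is small, so their bound does not guarantee a solution. They also simplify the physics by taking the temperature to be constant. We ask whether any efficient method can guarantee a solution of the network equations, and we show that the answer depends on this simplification.

At constant temperature, the equations of a pipe network are the optimality conditions of a strictly convex program [3]. Uniqueness persists in the presence of compressors [15], and existence is studied in [16]. For monotone Lipschitz flow laws, a short relaxation step on the pressures is $\ell_1$-nonexpansive, and a polynomial-time fixed point algorithm for such maps has recently been given [4]. The hardness results that we know for gas networks involve decisions or ranges of data, such as instationary operation [8], capacity bookings [17], or the choice of flows in pooling problems [1].

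Much less is known when the gas is not homogeneous. Ulke, Schuster and Göttlich [18] proved existence of blended steady states on trees and on networks with one cycle. We are not aware of a complexity classification, or of a uniqueness condition valid for all topologies, resistances and demands.

We provide both for the model (2.1)–(2.3), which assumes horizontal pipes, constant friction factors, perfect mixing and no heat exchange. With $n$ and $\tau$ as in the abstract, the results are as follows.

| Networks | Result |
|---|---|
| all, without pressure bounds | a steady state exists (Theorem 2.2) |
| $n(\tau-1)<1/2$ | unique flows and pressures, global linear convergence (Theorem 3.2) |
| $n(\tau-1)\le1/4$ | polynomial-time approximation (Theorem 3.3) |
| $\tau\le\bar\tau$, $n\le1000/(\bar\tau-1)$, where $1<\bar\tau\le2$ | uniqueness can fail (Theorem 4.3) |
| $\tau\le\bar\tau$, any fixed $\bar\tau>1$ | approximation is PPAD-complete; solvability with pressure bounds is NP-hard (Theorems 4.4 and 4.5) |

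Both hardness results also hold for networks with $n(\tau-1)\le n^\nu$, for any fixed $\nu>0$. PPAD is the class whose complete problems include the approximation of Brouwer fixed points [13]. Thus, simulating a passive network with all data prescribed is as hard as the general fixed point problem.

The proof of hardness builds amplifiers out of pipes. Related effects are known for liquids: a viscosity contrast can produce bistability [7], and flow resistance has been used for microfluidic logic [19]. Our construction must work with a linear mixing rule, an arbitrarily small contrast and arbitrary feedback, although gas never flows around a cycle. Its combinatorial part uses the Pure-Circuit problem [5] and a variant of threshold games [14].

Section 2 presents the model and the nested algorithm. Section 3 analyzes convergence and iteration complexity below the threshold. Section 4 constructs and analyzes the hard networks.

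### 1.1. Notations.

We write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. Subscripts denote components and superscripts denote iterates. In complexity statements all data are rational and encoded in binary.

## 2. The model and the nested algorithm.

A network is a finite multigraph without loops, with pipe set $E$ and node set $V\cup S$. The $n$ nodes of $V$ are *interior*, and those of $S$ are *citygates*. Each pipe $e=(i,j)$ has a reference orientation and a resistance $r_e>0$.

An interior node $i$ has a demand $d_i\ge0$ and an injection $b_i\ge0$ at the supply temperature $\sigma_i$. At a citygate $i$, the squared pressure $\pi_i$ and the temperature $\theta_i=\sigma_i$ are prescribed.

**Assumption 2.1.** *Every interior node is joined to a citygate by a path. The supply temperatures are scaled so that the smallest is $1$.*

This assumption holds throughout, and we put $\sigma_i=1$ at interior nodes without injection. The largest supply temperature $\tau$ is the *contrast* of the network.

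The unknown is $x=(q,\pi,\theta)\in\mathbb R^E\times\mathbb R^V\times[1,\tau]^V$. Pipe $e=(i,j)$ carries the mass flow $q_e^+$ from $i$ to $j$ and $q_e^-$ from $j$ to $i$. Let $y_{ij}(q)\ge0$ be the total flow from $i$ to $j$. Let $A$ be the incidence matrix, so that $(Aq)_i$ is the net outflow from $i\in V$. The equations are

$$\pi_i-\pi_j-r_e\big(\theta_i(q_e^+)^2-\theta_j(q_e^-)^2\big)=0,\qquad e=(i,j)\in E, \tag{2.1}$$

$$Aq-b+d=0, \tag{2.2}$$

$$b_i(\theta_i-\sigma_i)+\sum_{j\in V\cup S}y_{ji}(q)(\theta_i-\theta_j)=0,\qquad i\in V. \tag{2.3}$$

Equation (2.1) is the Weymouth law, whose coefficient is proportional to the absolute temperature of the gas in the pipe. Equations (2.2) and (2.3) express mass conservation and perfect mixing. For an isothermal blend of ideal gases the same equations hold, with $\theta$ proportional to the specific gas constant; cf. [18]. Hydrogen and methane give $\tau\approx8$.

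Let $F$ collect the left-hand sides. A *steady state* is a zero of $F$, and an *$\epsilon$-steady state* satisfies $\|F(x)\|_\infty\le\epsilon$. Both notions require $\theta\in[1,\tau]^V$. The physical bound $\pi\ge0$ is imposed only where stated.

We first freeze the temperatures. Item *i)* below is the classical convex formulation [3].

**Lemma 2.1.** *Let $\theta,\theta'\in[1,\tau]^V$.*

*i) Equations (2.1)–(2.2) have a unique solution $(q(\theta),\pi(\theta))$. Moreover $\|q(\theta)\|_1\le R$, where $R\ge1$ is independent of $\theta$ and, for rational data, $\log R$ is polynomial in the input length.*

*ii) If $(q,\pi,\theta)$ and $(q',\pi',\theta)$ satisfy (2.1), then*
$$\|q-q'\|_1\le n\|A(q-q')\|_1 .$$

*iii) We have $\|q(\theta)-q(\theta')\|_1\le(n+1)R\|\theta-\theta'\|_\infty$.*

*iv) For rational data and $\theta$, the pair $(q(\theta),\pi(\theta))$ can be computed to accuracy $\zeta$ in time polynomial in the input length and $\log(1/\zeta)$.*

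*Proof.* *i)* Let $\hat\pi$ equal $\pi$ on $S$ and zero on $V$, and set
$$\Phi(q)=\sum_{e=(i,j)}\Big[\frac{r_e}{3}\big(\theta_i(q_e^+)^3+\theta_j(q_e^-)^3\big)-(\hat\pi_i-\hat\pi_j)q_e\Big].$$
This function is differentiable, strictly convex and coercive. Equations (2.1)–(2.2) are the optimality conditions for minimizing it subject to (2.2). The multiplier $\pi$ is unique because $A$ has full row rank.

Let $\bar q$ solve (2.2) on a spanning forest rooted at $S$. The bound $R$ follows from $\Phi(q(\theta))\le\Phi(\bar q)$, from $1\le\theta_i\le\tau$, and from the cubic growth of $\Phi$.

*ii)* Put $\varphi=\pi-\pi'$, which vanishes on $S$. By (2.1), $q_e-q'_e$ has the sign of $\varphi_i-\varphi_j$. The function $\varphi$ takes at most $n+1$ values. Each gap between consecutive values defines a cut, one side of which contains no citygate.

Summing $A(q-q')$ over that side shows that the total of $|q_e-q_e'|$ across the cut is at most $\|A(q-q')\|_1$. Every pipe with $q_e\ne q'_e$ crosses one of these at most $n$ cuts.

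*iii)* Multiply each component of $q(\theta)$ by $\sqrt{\theta_j/\theta'_j}$, where $j$ is its upstream node, and call the result $\tilde q$. Then $(\tilde q,\pi(\theta),\theta')$ satisfies (2.1), and
$$\|\tilde q-q(\theta)\|_1\le \tfrac12R\|\theta-\theta'\|_\infty .$$
Since $Aq(\theta)=Aq(\theta')$, Item *ii)* gives $\|\tilde q-q(\theta')\|_1\le2n\|\tilde q-q(\theta)\|_1$. The claim follows.

*iv)* The second derivative of the $e$th term of $\Phi$ is at least $2r_e|q_e|$. Hence every solution $q$ of (2.2) satisfies
$$\Phi(q)-\Phi(q(\theta))\ge\tfrac16\sum_er_e|q_e-q_e(\theta)|^3 .$$
Parametrize (2.2) by the flows outside the forest, restricted to $[-R,R]$. The ellipsoid method [9] minimizes $\Phi$ to any prescribed number of digits in polynomial time. This yields the flows, and (2.1) along the forest yields the pressures. □

**Theorem 2.2.** *Every network has a steady state. More generally, prescribe $\theta_i\in[1,\tau]$ for $i$ in a subset $W\subseteq V$. Then some $x$ with these temperatures satisfies all equations except possibly (2.3) at the nodes of $W$.*

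*Proof.* Define
$$G_i(q,\theta)=\frac{\theta_i+b_i\sigma_i+\sum_jy_{ji}(q)\theta_j}{1+b_i+\sum_jy_{ji}(q)},\qquad \Psi(\theta)=G(q(\theta),\theta). \tag{2.4}$$
Equation (2.3) at $i$ is equivalent to $G_i(q,\theta)=\theta_i$. Each $G_i$ is an average of numbers in $[1,\tau]$, and $\Psi$ is continuous by Lemma 2.1. Apply Brouwer's theorem to the components outside $W$. □

Applied to $G(q,\cdot)$, the same argument shows that the linear system (2.3) has a solution in $[1,\tau]^V$ for every $q\in\mathbb R^E$. Hence the following alternation is well defined. Like the nested process described in [2, 12], it updates the pipe coefficients in an outer loop.

**Algorithm 1.**

> Given $q^0\in\mathbb R^E$.
>
> For $k=1,2,\dots$ do
>
> 1. Find $\theta^k\in[1,\tau]^V$ solving (2.3) with $q=q^{k-1}$.
> 2. Set $q^k=q(\theta^k)$, $\pi^k=\pi(\theta^k)$ and $x^k=(q^k,\pi^k,\theta^k)$.

## 3. Convergence analysis.

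We first bound the error after one iteration, and then derive uniqueness and complexity. Set
$$\kappa=n(\tau-1),\qquad \chi=\kappa\big(\tfrac32+\kappa\big).$$
Note that $\chi<1$ exactly when $\kappa<1/2$. Temperatures can be arbitrarily sensitive at nodes with little flow, so we weight their errors by the flow through each node.

**Lemma 3.1.** *Let $(q^*,\pi^*,\theta^*)$ be a steady state and put $Q_i=b_i+\sum_jy_{ji}(q^*)$. Let $q\in\mathbb R^E$ be arbitrary, and let $\theta\in[1,\tau]^V$ solve (2.3) for $q$. Put $\delta=\theta-\theta^*$ and $H=(\tau-1)\|q-q^*\|_1$. Then*

*i) $Q_i|\delta_i|\le H$ for every $i\in V$, and $\sum_id_i|\delta_i|\le H$;*

*ii) $\|q(\theta)-q^*\|_1\le\chi\|q-q^*\|_1$.*

*Proof.* *i)* Write $y_{ij}=y_{ij}(q^*)$, and note that $\delta=0$ on $S$. By (2.2), $Q_i=d_i+\sum_jy_{ij}$. Subtracting the two instances of (2.3) gives
$$s_i:=Q_i\delta_i-\sum_jy_{ji}\delta_j=\sum_j\big(y_{ji}-y_{ji}(q)\big)(\theta_i-\theta_j).$$
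Since $|t^+-\bar t^+|+|t^--\bar t^-|=|t-\bar t|$, we have $\|s\|_1\le H$. Moreover,
$$Q_k|\delta_k|\le|s_k|+\sum_{j\in V}y_{jk}|\delta_j|,\qquad k\in V. \tag{3.1}$$
Summing (3.1) over $V$ gives $\sum_id_i|\delta_i|\le H$.

Now fix $i$ and sum (3.1) over $U=\{k\in V:\pi_k^*\ge\pi^*_i\}$. If $j\in V$, $k\in U$ and $y_{jk}>0$, then $\pi_j^*>\pi_k^*$, so $j\in U\setminus\{i\}$. Therefore
$$\sum_{k\in U}Q_k|\delta_k|\le H+\sum_{j\in U\setminus\{i\}}Q_j|\delta_j|,$$
which gives $Q_i|\delta_i|\le H$.

*ii)* Let
$$\gamma_j=\sqrt{\theta_j^*/\theta_j}-1=-\frac{\delta_j}{\theta_j+\sqrt{\theta_j\theta_j^*}},\qquad \omega=\gamma+\frac\delta2 .$$
The denominator lies in $[2,2\tau]$. Thus $|\gamma_j|\le|\delta_j|/2$ and $|\omega_j|\le(\tau-1)|\delta_j|/2$.

Multiply each component of $q^*$ by $1+\gamma_j$, where $j$ is its upstream node, and call the result $\tilde q$. Then $(\tilde q,\pi^*,\theta)$ satisfies (2.1), and Item *i)* gives
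$$\|\tilde q-q^*\|_1\le\sum_{j\in V}Q_j|\gamma_j|\le nH/2 .$$

We have $A(\tilde q-q^*)=L\gamma$, where
$$(L\gamma)_i=(Q_i-d_i)\gamma_i-\sum_{j\in V}y_{ji}\gamma_j .$$
Since $(L\delta)_i=s_i-d_i\delta_i$, Item *i)* yields $\|L\delta\|_1\le2H$. It also yields $\|L\omega\|_1\le2\sum_jQ_j|\omega_j|\le\kappa H$. Consequently $\|L\gamma\|_1\le(1+\kappa)H$.

Finally, $Aq(\theta)=Aq^*$, so Lemma 2.1 *ii)* gives $\|q(\theta)-\tilde q\|_1\le n(1+\kappa)H$. The claim follows from the triangle inequality and $nH=\kappa\|q-q^*\|_1$. □

**Theorem 3.2.** *Suppose that $n(\tau-1)<1/2$.*

*i) All steady states have the same flows $q^*$, the same pressures, and the same temperature at every node with $Q_i>0$.*

*ii) For every $q^0$, Algorithm 1 satisfies $\|q^k-q^*\|_1\le\chi^k\|q^0-q^*\|_1$.*

*Proof.* Fix a steady state, which exists by Theorem 2.2. Item *ii)* follows from Lemma 3.1 *ii)*.

If $(q,\pi,\theta)$ is another steady state, then $q=q(\theta)$, and the same estimate gives $q=q^*$. Lemma 3.1 *i)* now gives $\theta_i=\theta_i^*$ whenever $Q_i>0$. Hence all pressure drops in (2.1) agree, and so do the pressures. □

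### 3.1. Iteration complexity.

The rate $\chi$ is independent of the topology, resistances and demands. It gives a bound on the residual with no alternative stopping condition.

**Theorem 3.3.** *i) If $0<n(\tau-1)<1/2$ and $q^0=0$, then $x^k$ is an $\epsilon$-steady state for all $k\ge1$ such that*
$$k\ge1+\frac{\log\big(2(\tau-1)R/\epsilon\big)}{\log(1/\chi)} .$$

*ii) If $n(\tau-1)\le1/4$, an $\epsilon$-steady state can be computed in time polynomial in the input length and $\log(1/\epsilon)$.*

*Proof.* *i)* Only (2.3) can fail at $x^k$. Its residual is at most
$$(\tau-1)\|q^k-q^{k-1}\|_1\le2(\tau-1)R\chi^{k-1}.$$

*ii)* Perform Step 1 exactly by linear programming. Perform Step 2 to accuracy $\zeta$ in the 1-norm by Lemma 2.1 *iv)*, rounding to a fixed dyadic grid. All encoding lengths then remain polynomial.

Lemma 3.1 allows an arbitrary $q$, and $\chi<1/2$. Starting from $q^0=0$, we obtain $\|q^k-q^*\|_1\le2^{-k}R+2\zeta$. After $1+\lceil\log_2(R/\zeta)\rceil$ iterations, the residual of (2.3) is at most $6(\tau-1)\zeta$. The other residuals are at most $\zeta$ times a Lipschitz constant of polynomial encoding length. It remains to choose $\zeta$ accordingly. □

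**Example.** Uniqueness can fail in a network with only two independent cycles. Take one citygate $o$ at temperature $1$. For $i=1,2$, take a node $h_i$ injecting $17$ at temperature $8$, a junction $m_i$, and a node $z_i$ with demand $19$. The pipes and a flow are as follows.

| Pipe | $(o,m_i)$ | $(h_i,m_i)$ | $(m_i,z_i)$ | $(h_i,z_{3-i})$ |
|---|---|---|---|---|
| resistance | 1 | 6 | 200 | 5 |
| flow, $i=1$ | 3 | 1 | 4 | 16 |
| flow, $i=2$ | 1 | 2 | 3 | 15 |

Substitution in (2.1)–(2.3) verifies that this is a steady state with the following nodal values.

| Node | $h_1$ | $h_2$ | $m_1$ | $m_2$ | $z_1$ | $z_2$ |
|---|---|---|---|---|---|---|
| $\pi-\pi_o$ | 39 | 191 | −9 | −1 | −8809 | −10201 |
| $\theta$ | 8 | 8 | 11/4 | 17/3 | 131/19 | 145/19 |

Exchanging the indices $1$ and $2$ gives a second steady state with the same flow directions.

## 4. Networks beyond the threshold.

In this section we simulate circuits with feedback by pipe networks. A *threshold circuit* is a finite set of gates. Gate $g$ has a threshold $t_g\in\{\frac14,\frac12,\frac34\}$ and a set $I_g$ of at most two other gates as inputs. Each gate is an input of at most two gates. A *solution* assigns values $v_g\in[0,1]$ such that
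$$\sum_{g'\in I_g}v_{g'}\le t_g-\tfrac14\ \Rightarrow\ v_g=1,\qquad \sum_{g'\in I_g}v_{g'}\ge t_g+\tfrac14\ \Rightarrow\ v_g=0. \tag{4.1}$$
An *inverter* is a gate with one input and threshold $\frac12$. Some gates may be marked as *test gates*, which does not affect (4.1).

### 4.1. Construction details.

A junction between a hot and a cold stream takes its temperature from the direction of the flow. This changes the flow in a side pipe, but only by an amount of order $\tau-1$. We therefore let one signal switch about $1/(\tau-1)$ junctions and collect their side flows at a node with fixed demand. That node draws the rest of its demand from the inputs of other gates. The signal thus returns against the direction of the gas, which permits feedback.

Fix an integer $K\ge3$ and set
$$\tau=\tau_K:=(1-1/K)^{-2}\le\tfrac94,\qquad \bar p=1-\frac1{2K},$$
$$N=24K,\qquad M=100N,\qquad D=N+2M,\qquad B=3D,$$
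$$\epsilon=\epsilon_K:=\frac1{1000NM},\qquad \rho=\frac{\epsilon}{3000N^2B^2}.$$

There is one citygate $o$, with temperature $1$ and $\pi_o=4(1+6/M)^2$. Each gate $g$ has a *collector* $z=z_g$ and a *path*
$$u,\ w_0,\ h_1,\ m_1,\ c_1,\ w_1,\ \dots,\ h_N,\ m_N,\ c_N,\ w_N,\ o,$$
where $u=u_g$. All nodes except $o$ are private to the gate. Consecutive nodes of the path are joined by pipes of resistance $\rho$. The nodal data are as follows.

| Node | Injection | Supply temperature | Demand |
|---|---|---|---|
| $u$ | $B-\bar p+\lvert I_g\rvert M+12t_g$ | $1$ | $0$ |
| $h_k$ | $B$ | $\tau$ | $0$ |
| $c_k$ | $B$ | $1$ | $0$ |
| $m_k$ | $0$ | | $0$ |
| $w_k$ | $0$ | | $2B-\bar p$ |
| $z$ | $0$ | | $D$ |

Exactly $N+2$ pipes are oriented into $z_g$:

- one *drain* from each $m_k$, of weight $\mu_e=1$;
- two *links*, of weight $\mu_e=M$. There is one from $u_{g'}$ for each gate $g'$ with $g\in I_{g'}$, and the remaining links start at $o$.

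These weights sum to $D$. The corresponding resistances are $\lambda_g/\mu_e^2$, where $\lambda_g=4$ for test gates and $\lambda_g=1$ otherwise. Each gate has $96K+3$ interior nodes.

To *decode* a state $x$, let $\ell_g$ be the flow in the first link into $z_g$ and form $(\ell_g-M)/12$. Replace this number by $1$ if it is at least $0.99$, and by $0$ if it is at most $0.01$. The result is $v_g(x)$.

### 4.2. Steady states and circuit solutions.

**Lemma 4.1.** *Let $x$ be an $\epsilon_K$-steady state of this network.*

*i) The vector $v(x)$ is a solution of the circuit.*

*ii) All squared pressures are positive, except possibly at the collectors of test gates. For a test gate $g$, we have $\pi_{z_g}>0$ if $v_g(x)=0$, and $\pi_{z_g}<0$ if $v_g(x)=1$.*

*Proof.* We repeatedly use $N\epsilon=10^{-3}/M$.

*Step 1: the paths have nearly constant pressure.* Let $\Delta$ be the maximum of $|\pi_i-\pi_o|$ over the nodes of all paths.

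Some pipe carries positive flow into each collector $z$, so $\pi_z\le\pi_o+\Delta+\epsilon$. By (2.1), a pipe carrying gas out of $z$ has $|q_e|\le\mu_e\sqrt{2\Delta+2\epsilon}$. Hence the sum of the absolute flows at $z$ is at most
$$D+\epsilon+2D\sqrt{2\Delta+2\epsilon}\le D(2+3\sqrt\Delta).$$

A path has at most $5N$ interior nodes, each with $|b_i-d_i|+\epsilon\le2B$. These nodes are adjacent to at most three collectors. Summing (2.2) from $u$ up to any pipe of the path bounds the absolute flow in that pipe by
$$10NB+3D(2+3\sqrt\Delta)\le11NB(1+\sqrt\Delta).$$
Summing (2.1) along the path now gives
$$\Delta\le5N\big(\tfrac94\rho\cdot242N^2B^2(1+\Delta)+\epsilon\big)\le N\epsilon(1+\Delta)+5N\epsilon .$$
Thus $\Delta\le7N\epsilon$, whatever the size of the circuit.

*Step 2: all drains and links carry positive flow.* Fix $g$ and put $P=(\pi_o-\pi_z)/\lambda_g$. For each pipe $e=(i,z)$, Step 1 and (2.1) give
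$$\left|\frac{\theta_i(q_e^+)^2-\theta_z(q_e^-)^2}{\mu_e^2}-P\right|\le8N\epsilon .$$
By (2.2), one of these pipes has $q_e/\mu_e\ge1-\epsilon$. Hence $P\ge1-9N\epsilon$, and all the flows are positive. Each is therefore at most $D+\epsilon$.

One of the pipes also has $q_e/\mu_e\le1+\epsilon$, so $P\le4$. Taking square roots yields
$$\big|\sqrt{\theta_i}\,q_e/\mu_e-\sqrt P\big|\le9N\epsilon. \tag{4.2}$$

In every gate, the flow from $u$ to $w_0$ is at least $B-1-2(D+\epsilon)-\epsilon>0$. Thus no pipe carries gas into $u$, and (2.3) gives $\theta_u\le1+\epsilon$.

*Step 3: the output of a gate.* Define
$$\alpha_k=K\big(1-\theta_{m_k}^{-1/2}\big)\in[0,1],\qquad a_g=\frac1N\sum_{k=1}^N\alpha_k .$$
Let $p_k$ be the flow in the $k$th drain, and $\ell$ the flow in either link into $z$. By Step 2,
$$|p_k-(1-\alpha_k/K)\sqrt P|\le10N\epsilon,\qquad |\ell/M-\sqrt P|\le10N\epsilon .$$
The balance at $z$ gives $|(D-24a_g)\sqrt P-D|\le11ND\epsilon$, whence
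$$\Big|\sqrt P-\frac D{D-24a_g}\Big|\le12N\epsilon .$$
Moreover,
$$M\Big(\frac D{D-24a_g}-1\Big)=12a_g\,\frac{2M}{2M+N-24a_g}$$
differs from $12a_g$ by at most $6N/M=0.06$. We conclude that
$$|M(\sqrt P-1)-12a_g|\le0.08, \tag{4.3}$$
$$|\ell-M-12a_g|\le0.1,\qquad |p_k-(1-\alpha_k/K)|\le\frac{13}M\le\frac1{100K}. \tag{4.4}$$

In particular, $|v_g(x)-a_g|\le0.02$. Also, $v_g(x)=1$ if $a_g\ge0.999$, and $v_g(x)=0$ if $a_g\le0.001$.

Item *ii)* now follows from Step 1, the bound $P\le4$, and (4.3), since a test collector has $\pi_z=4\big((1+6/M)^2-P\big)$.

*Step 4: the signal along a path.* Let $f_k$ be the signed flow from $h_k$ to $m_k$. Summing (2.2) over $u,w_0,h_1$ and using (4.4) gives
$$\Big|f_1-12\Big(t_g-\sum_{g'\in I_g}a_{g'}\Big)\Big|\le\frac14 . \tag{4.5}$$
For $k<N$, summing over $m_k,c_k,w_k,h_{k+1}$ gives $|f_{k+1}-f_k+p_k-\bar p|\le4\epsilon$. Therefore
$$\Big|f_{k+1}-f_k-\frac{\alpha_k-1/2}K\Big|\le\frac1{50K}. \tag{4.6}$$

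It follows that $|f_k|\le22+N/K=46$. Up to errors of $2\epsilon$, the flow from $h_k$ to $w_{k-1}$ is $B-f_k$, and the flow from $c_k$ to $w_k$ is $B+f_k-p_k$. Both are positive. The signed flow from $m_k$ to $c_k$ is within $\epsilon$ of $f_k-p_k$. We obtain two implications:

- **(H)** If $f_k\ge2$, no pipe carries gas into $h_k$. The only inflow to $m_k$ comes from $h_k$, and it is at least $1$.
- **(C)** If $f_k\le-2$, no pipe carries gas into $c_k$. The only inflow to $m_k$ comes from $c_k$, and it is at least $1$.

*Step 5: switching.* Suppose that $\sum_{g'\in I_g}v_{g'}(x)\le t_g-\frac14$. By (4.5),
$$f_1\ge12(0.25-0.04)-0.25>2 .$$
Whenever $f_k\ge2$, (H) and (2.3) give $\theta_{h_k}\ge\tau-\epsilon$ and $\theta_{m_k}\ge\tau-2\epsilon$. Then $\alpha_k\ge1-K\epsilon\ge0.999$, and (4.6) gives $f_{k+1}\ge f_k$ for $k<N$. By induction, $a_g\ge0.999$, so $v_g(x)=1$.

If the sum is at least $t_g+\frac14$, then $f_1<-2$. Whenever $f_k\le-2$, (C) gives $\theta_{m_k}\le1+2\epsilon$. Then $\alpha_k\le0.001$, and $f_{k+1}\le f_k$ for $k<N$. Hence $v_g(x)=0$. This proves (4.1). □

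**Lemma 4.2.** *For every $\{0,1\}$-valued solution $v$ of the circuit, there is an exact steady state $x$ with $v(x)=v$.*

*Proof.* In gate $g$, prescribe the temperature of all nodes $m_k$ to be $\tau$ if $v_g=1$, and $1$ if $v_g=0$. Theorem 2.2 gives a point $x$ satisfying all equations except possibly (2.3) at these nodes. Steps 1–4 above do not use the omitted equations. They apply with $\alpha_k=a_g=v_g$, and give $v(x)=v$.

If $v_g=1$, then (4.1) forces all its inputs to be zero. By (4.5) and (4.6), $f_k\ge2$ for every $k$. Now (H) and the exact equation at $h_k$ give $\theta_{h_k}=\tau$. Thus (2.3) holds at $m_k$.

If $v_g=0$, some input equals $1$, so $f_k\le-2$ for every $k$. By (C), $\theta_{c_k}=1$, and again (2.3) holds at $m_k$. □

### 4.3. Multiplicity and hardness.

Given $\bar\tau>1$, choose
$$K=\Big\lceil\frac{2\bar\tau}{\bar\tau-1}\Big\rceil\ge3 . \tag{4.7}$$
Then $(1-1/K)^2\ge1-2/K\ge1/\bar\tau$, so $\tau_K\le\bar\tau$.

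**Theorem 4.3.** *Let $1<\bar\tau\le2$. Let $n_*$ be the least number of interior nodes in a network of contrast at most $\bar\tau$ that has two steady states with different flows. Then*
$$\frac1{2(\bar\tau-1)}\le n_*\le\frac{1000}{\bar\tau-1}.$$
*For every $j\ge1$, some network of contrast at most $\bar\tau$ with $n\le1000j/(\bar\tau-1)$ has at least $2^j$ steady states with distinct flows and $\pi>0$.*

*Proof.* The lower bound follows from Theorem 3.2. Two inverters feeding each other have the solutions $(0,1)$ and $(1,0)$. Apply Lemmas 4.1 and 4.2 to $j$ such pairs, without test gates. Since $K\le5/(\bar\tau-1)$, the network has $j(192K+6)\le1000j/(\bar\tau-1)$ interior nodes. □

We next recall the Pure-Circuit problem. Its variables take values in $\{0,1,\bot\}$, and each is an output of exactly one constraint. A constraint involves three distinct variables and has one of two types.

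- NOR has two inputs and one output. The output must be $1$ if both inputs are $0$, and $0$ if some input is $1$.
- PURIFY has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

Finding an assignment that satisfies all constraints is PPAD-complete [5].

**Theorem 4.4.** *i) Given a network and a rational $\epsilon>0$, finding an $\epsilon$-steady state belongs to PPAD.*

*ii) For every fixed $\bar\tau>1$, there is a constant $\epsilon>0$ for which this problem is PPAD-hard on networks of contrast at most $\bar\tau$. The hard networks have one citygate, two supply temperatures, interior degrees bounded in terms of $\bar\tau$, and data in a finite set depending only on $\bar\tau$. All their $\epsilon$-steady states satisfy $\pi>0$.*

*iii) For every fixed $\nu>0$, the problem is PPAD-hard on networks with $n(\tau-1)\le n^\nu$, with $\epsilon=10^{-5}n^{-2}$.*

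*Proof.* *i)* The case $\tau=1$ is covered by Theorem 3.3. We use the following standard fact [13], [6, Proposition 2.2]. For self-maps of a cube that are computable in polynomial time and have Lipschitz constants of polynomial encoding length, finding a point moved by at most a given $\zeta>0$ is in PPAD.

By Lemma 2.1, the map $\Psi$ in (2.4) has such a Lipschitz constant and can be approximated in polynomial time. Take its approximate values, projected onto $[1,\tau]^V$, on an implicit grid of exponentially small mesh. Interpolate them over the standard simplicial subdivision. The resulting map is within $\zeta$ of $\Psi$ and satisfies the hypotheses just stated.

We thus obtain $\theta$ with $\|\Psi(\theta)-\theta\|_\infty\le2\zeta$. The residual at $(q(\theta),\pi(\theta),\theta)$ is at most $2\zeta(1+\|b\|_\infty+R)$. Choose $\zeta$ so that this is at most $\epsilon/2$, and approximate the flows and pressures by Lemma 2.1 *iv)*.

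*ii)* We turn a Pure-Circuit instance into a threshold circuit with one gate for each variable. To that gate we attach a complete binary tree of inverters, of the least positive even depth that provides a separate leaf for each use of the variable. We call the leaves *copies*. If the gate has value $0$ or $1$, all its copies have the same value.

For a NOR constraint, give the output gate threshold $\frac12$ and copies of the two inputs.

For a PURIFY constraint, feed one copy of the input into two new gates, with thresholds $\frac14$ and $\frac34$. Let the two output gates be inverters of these gates. If the copy is at least $\frac12$, the first new gate equals $0$. If it is at most $\frac12$, the second equals $1$. So at least one output is Boolean. If the input is Boolean, both outputs reproduce it.

Reading values in $(0,1)$ as $\bot$, every solution of the threshold circuit solves the Pure-Circuit instance. Build the network with $K$ from (4.7) and without test gates. Lemma 4.1 completes the reduction with $\epsilon=\epsilon_K$. The restrictions on degrees and data are immediate from the construction.

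*iii)* For a threshold circuit with $J$ gates, take instead $K=(388J)^{\lceil1/\nu\rceil}$. The construction still has polynomial size. Since $K\le n\le97KJ$ and $\tau_K-1\le4/K$, we have
$$n(\tau_K-1)\le388J\le n^\nu .$$
Finally, $10^{-5}n^{-2}\le10^{-5}N^{-2}=\epsilon_K$. □

We conclude with the constrained system (1.1), where
$$\Omega=\{(q,\pi,\theta):\pi\ge0,\ \theta\in[1,\tau]^V\}.$$

**Theorem 4.5.** *For every fixed $\bar\tau>1$, there is $\epsilon>0$ such that, on networks of contrast at most $\bar\tau$, it is NP-hard to distinguish the following cases:*

*a) $F$ has a zero in $\Omega$;*

*b) $\|F(x)\|_\infty>\epsilon$ for all $x\in\Omega$.*

*For every fixed $\nu>0$, the same holds on networks with $n(\tau-1)\le n^\nu$, with $\epsilon=10^{-5}n^{-2}$.*

*Proof.* We reduce from 3-SAT. For each variable, introduce four gates $g_0,\dots,g_3$:

- $g_1$ and $g_2$ have the single input $g_0$, with thresholds $\frac14$ and $\frac34$;
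- $g_0$ is an inverter of $g_1$, and $g_3$ is an inverter of $g_2$.

Gate $g_3$ represents the positive literal and $g_1$ the negative one. Both $(1,0,0,1)$ and $(0,1,1,0)$ solve this block. In every solution at least one literal is exactly zero: $v_{g_1}=0$ if $v_{g_0}\ge\frac12$, and $v_{g_3}=0$ if $v_{g_0}\le\frac12$.

Attach two successive inverters to each literal gate, followed by a tree of copies as above. This respects the limit of two uses per gate. For a clause with literal copies $l_1,l_2,l_3$, use three gates of threshold $\frac12$ to form
$$\mathrm{NOR}\big(l_1,\ \mathrm{NOT}(\mathrm{NOR}(l_2,l_3))\big),$$
and mark the last as a test gate. Build the network with either choice of $K$ in the proof of Theorem 4.4.

A satisfying assignment gives a Boolean solution in which all test gates are zero. Lemmas 4.2 and 4.1 *ii)* then give a zero of $F$ in $\Omega$.

Conversely, let $x\in\Omega$ satisfy $\|F(x)\|_\infty\le\epsilon_K$. By Lemma 4.1, $v(x)$ is a solution in which no test gate equals $1$. Hence every clause contains a literal with nonzero value. Declare a variable true exactly when its positive literal is nonzero. Opposite literals cannot both be nonzero, so this assignment satisfies every clause. □

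### 4.4. Final remarks.

The iteration bound in [12] allows termination with a small steplength and a large residual. Theorem 4.4 shows that, for the piecewise smooth systems (2.1)–(2.3), every polynomial-time method must allow some such failure, unless all problems in PPAD can be solved in polynomial time. This is so even when the system has a solution in $\Omega$ and the method is given the whole network explicitly.

These are worst-case statements. The constants have not been optimized, and the construction uses widely separated resistances. We make no claim about the dynamical stability of the multiple steady states. The positive results do not cover elevation, flow-dependent friction factors, heat exchange or active elements.

## 5. Conclusions.

For pipe networks governed by (2.1)–(2.3), uniqueness of flows and pressures survives up to a relative temperature difference of order $1/n$, and this order is sharp. A nested iteration approximates the steady state in polynomial time when $n(\tau-1)\le1/4$. If $n(\tau-1)$ may be as large as any fixed positive power of $n$, approximation is PPAD-complete and solvability with nonnegative squared pressures is NP-hard. The complexity for larger constant values of $n(\tau-1)$, and for planar networks, is left open.
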